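# The Limits of Coarse-to-Fine Detection with Monotone Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much computation monotone detectors need to find an object of unknown pose in clutter. The object consists of a fixed number $k$ of edge fragments which move smoothly with the pose. The background consists of sparse independent fragments, $m$ on average. A detector must accept every instance and reject most backgrounds, and its memory is unlimited. Under nondegeneracy conditions we find the least mean cost, up to powers of $\log m$, in two models. It is $m^\tau$ for coarse-to-fine hierarchies whose tests are monotone formulas, and $m^\kappa$ for monotone networks charged only for their active gates. Both exponents are explicit functions of the geometry and the clutter density. When pose means position, scale and tilt, a hierarchy of the Fleuret–Geman type costs $O(m^2)$ and every monotone network costs $\Omega(m^2/\log^2 m)$. For affine poses, hierarchies already lose a power of $m$. We construct deformable objects which are detected bottom-up at cost $O(m^2)$, whereas every such hierarchy costs at least $m^{\log_2 k-3-o(1)}$. The ratio of the two exponents is never of larger order than $\log k$.

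## 1 Introduction

We consider the computational side of visual selection. An image has been reduced to a set of edge fragments, and we must decide whether some of them form a given object at an unknown pose. Nearly all images are background, so the cost that matters is the cost of rejecting clutter.

Fleuret & Geman (2001) organize this computation as a tree of pose cells. Each cell carries a test which counts conjunctions of loosely located edges, and a detection is a chain of positive tests from the root to a leaf. Their Theorem 2, proved with Jung (see Jung 2001), states that the coarse-to-fine order is the cheapest way to evaluate the tree. Blanchard & Geman (2005) prove related results for broader cost models. In this theory the hierarchy is given, its tests are independent, and their costs are postulated. It does not say whether other tests, other cells or another architecture would be much cheaper. Fleuret and Geman also ask whether their approach extends to three-dimensional and deformable objects.

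We answer these questions for objects made of finitely many fragments, in independent clutter. The tests are actual functions of the image and may be strongly dependent. We retain one property of the original detector: it is assembled from monotone operations, so that adding edges never destroys a detection. There are three conclusions.

- For position, scale and tilt, no monotone network improves on coarse-to-fine search by more than a factor $O(\log^2 m)$.
- For every nondegenerate object, the best hierarchy of monotone formulas costs essentially as much as matching the fragments one at a time. The best monotone network costs essentially as much as merging arrangements two at a time.
- The first exponent can exceed the second by a factor of order $\log k$, and by no more.

Earlier analyses of geometric search mostly concern particular algorithms, such as interpretation trees (Grimson 1990), subdivision of pose space (Breuel 1992) and compositional inference (Yuille & Mottaghi 2013). Huttenlocher (1991) accelerates affine matching by combining pairs of points, and Aronov & Cardinal (2020) obtain upper bounds by reduction to $k$-SUM. The lower bounds of Erickson (1999) for linear relations among points are worst-case bounds for decision trees whose queries involve few points.

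The closest methods come from circuit complexity. Our argument descends from the approximation method of Razborov (1985), in the form developed for random graphs by Rossman (2014). Monotone real gates were treated by Pudlák (1997) and Haken & Cook (1999). The exponent $\kappa$ is modeled on the union sequences of Li, Razborov & Rossman (2017), which govern bounded-depth circuits for subgraph isomorphism; see also Rosenthal (2019). Logarithmic gaps between the exponents of monotone formulas and circuits appear in (Karchmer & Wigderson 1990) and, on average, in (Rossman 2015).

Those lower bounds concern the *size* of a circuit or formula. A coarse-to-fine detector is large, and is fast because little of it is used on any one image. We therefore bound the part which is *active* on a typical background, a measure related to the energy complexity of Uchizawa, Douglas & Maass (2006). The bounds hold whatever the size and depth, allow real-valued gates, and have the exact exponent. We know of no earlier bounds of this kind for pose search.

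## 2 Organization of the Paper

The image model is given in §3 and the two families of detectors in §4. The results are stated in §5. Section 6 contains three lemmas about arrangements, whose proofs are in the Appendices. The lower bounds are derived in §7 and the matching detectors are built in §8. The deformable object is constructed in §9, and §10 reviews the assumptions.

## 3 Poses and Clutter

An *image* is a subset $W$ of the grid $G=\{0,\dots,R-1\}^2$, namely the set of edge locations. We ignore edge orientation. Under the background law $P_0$, pixels belong to $W$ independently with probability
$$p=R^{-\gamma},\qquad 0<\gamma<2 .$$
The mean number of edges is $m=pR^2$. The object and $\gamma$ are fixed, and $R\to\infty$. Constants, written $K$ or $c$, do not depend on $R$ or on the detector.

The pose set $\Theta$ is a closed box in a Euclidean space, with the uniform probability measure. An *object* is a list of $C^1$ maps $z_1,\dots,z_k$ from a neighborhood of $\Theta$ into $(0,1)^2$. At pose $\theta$, fragment $i$ occupies the pixel $u_i(\theta)=\lfloor Rz_i(\theta)\rfloor$. For $I\subset[k]=\{1,\dots,k\}$, the tuple $(u_i(\theta))_{i\in I}$ is a *placement* of $I$. We write
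$$S_I(\theta)=\{u_i(\theta):i\in I\},\qquad S(\theta)=S_{[k]}(\theta).$$
We assume:

**(A1)** The points $z_1(\theta),\dots,z_k(\theta)$ are distinct for every $\theta\in\Theta$.

**(A2)** For each $I$, the map $(z_i)_{i\in I}$ has constant rank $d(I)$, and $d(\{i\})=2$ for each $i$.

By compactness the fragments stay a distance of order $R$ apart. By the constant rank theorem, each map in (A2) is locally a projection onto $d(I)$ coordinates, up to bi-Lipschitz changes of variables. Covering $\Theta$ by finitely many such neighborhoods gives
$$\#\{\text{placements of }I\}\le KR^{d(I)},\qquad \Pr_\theta(\text{a given placement of }I)\le KR^{-d(I)}. \tag{1}$$

Define $\Delta(I)$ by $m^{\Delta(I)}=R^{d(I)}p^{|I|}$, that is,
$$\Delta(I)=\frac{d(I)-\gamma|I|}{2-\gamma}.$$
The mean number of placements of $I$ present in the background is of order $m^{\Delta(I)}$. We have $\Delta(\emptyset)=0$, $\Delta(\{i\})=1$ and $\Delta(I)\le |I|$. Since $d(I)$ is the rank of a set of rows of one Jacobian matrix,
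$$\Delta(I\cup J)+\Delta(I\cap J)\le\Delta(I)+\Delta(J). \tag{2}$$
Call $I$ *rare* if $\Delta(I)<0$. Our last assumption is:

**(A3)** Some set is rare, and $\Delta(I)\ne0$ for every nonempty $I$.

The first clause says that the object is unlikely to occur by accident. The second excludes finitely many values of $\gamma$. Assumptions (A1)–(A3) are in force throughout.

## 4 Detectors and Performance

An *elementary test* is a function $X_B(W)=1\{W\cap B\neq\emptyset\}$, where $B\subset G$ is arbitrary. An *operation* is a map $\phi:[0,\infty)^2\to[0,\infty)$ which is nondecreasing in each argument and has $\phi(0,0)=0$. Examples are products, minima, positively weighted sums, and such sums followed by a positive threshold.

### 4.1 Hierarchies

A *formula* is a binary tree with elementary tests at its leaves and operations at its other nodes. Its size is its number of leaves.

A *hierarchy* is a finite rooted tree in which each node $v$ carries a $\{0,1\}$-valued formula $f_v$, of any size $c_v$. A node is *reached* if the formulas at all its strict ancestors equal one. The output is $F=1$ if all the formulas along some path from the root to a leaf equal one, and $F=0$ otherwise. The cost is
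$$C(W)=\sum_{v\text{ reached}}c_v .$$

The detector of Fleuret and Geman has this form, with the successive counting tests for one cell arranged as a path. When $F=0$, their depth-first strategy performs exactly the tests at the reached nodes. It may stop sooner when $F=1$, but our lower bounds use only images with $F=0$. We do not require the nodes to correspond to disjoint, or even connected, sets of poses.

### 4.2 Networks

A *network* is a finite acyclic circuit with inputs $x_e=1\{e\in W\}$, $e\in G$, and a $\{0,1\}$-valued output $F$. It has two kinds of gates. A *binary gate* applies an operation to two earlier values. A *pooling gate* takes the maximum of any number of earlier values. The cost is
$$C(W)=|W|+\#\{\text{binary gates which are nonzero on }W\}.$$
Pooling, inactive gates and reuse of values are free. As shown in §7.3, a hierarchy of cost $C$ is a network of cost at most $|W|+2C$.

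### 4.3 Errors

A detector is *invariant* if it accepts every image containing some $S(\theta)$. Our constructions are invariant, but the lower bounds need less.

Fix $0\le\lambda<1$. Let $P_1$ be the law of $S(\theta)\cup W'$, where $\theta$ is uniform and $W'$ is independent clutter of density $\lambda p$. The miss rate is $P_1(F=0)$, which vanishes for an invariant detector. The false alarm rate is $P_0(F=1)$.

## 5 Summary of the Results

### 5.1 Two Exponents

**Definition:** *A decomposition of a nonempty set $I\subset[k]$ is a binary tree labeled by nonempty sets, with $I$ at the root, singletons at the leaves, and each internal label equal to the union of the labels of its two children. Its width is the largest value of $\Delta$ on a label.*

*A vine for $I$ is an ordering of $I$. Its width is the largest value of $\Delta$ on a nonempty prefix.*

*Let $\kappa$ be the least width of a decomposition of a rare set, and $\tau$ the least width of a vine for a rare set.*

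Unlike those of Fleuret and Geman, these decompositions may be unbalanced and overlapping, and involve no correlation condition. A vine gives a decomposition of the same width, so $1\le\kappa\le\tau$. Let $q\le k$ be the largest size of a set $J$ with $\Delta(J)\ge\kappa$.

**Theorem 1:** *If $s=o(m^\kappa/\log^q m)$ then, uniformly over all networks,*
$$P_0(F=0,\ C\le s)\le P_1(F=0)+o(1). \tag{3}$$
*There is an invariant network with $P_0(F=1)\to0$ and $E_0C=O(m^\kappa)$.*

**Theorem 2:** *If $s=o(m^\tau/\log^{2k}m)$ then (3) holds uniformly over all hierarchies. There is an invariant hierarchy with $P_0(F=1)\to0$ and $E_0C=O(m^\tau\log m)$.*

Suppose the miss rate and the false alarm rate add up to at most a constant less than one. Then (3) and Markov's inequality give $E_0C=\Omega(m^\kappa/\log^qm)$ for networks and $E_0C=\Omega(m^\tau/\log^{2k}m)$ for hierarchies.

### 5.2 Position, Scale and Tilt

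**Corollary:** *Let the object be a planar template of $k\ge3$ distinct points, and let the pose consist of position, scale and tilt. Suppose that $4/k<\gamma<2$ and $4/\gamma$ is not an integer. Every network whose two error rates add up to at most a constant less than one has*
$$E_0C=\Omega(m^2/\log^2m).$$
*The hierarchy of dyadic pose cells, with one conjunction of $k$ elementary tests per cell, is invariant and has $P_0(F=1)\to0$ and $E_0C=O(m^2)$.*

### 5.3 Richer Poses

Table 1 lists the exponents for some standard pose sets.

| Pose | Template | $\tau$ | $\kappa$ |
|---|---|---|---|
| Position | planar | 1 | 1 |
| Position, scale, tilt | planar | 2 | 2 |
| Affine map | planar, no three points collinear | 3 | $\max(2,3-\beta)$ |
| Affine camera | spatial, no four points coplanar, $k\ge6$ | 4 | $\max(3,4-2\beta)$ |

Table 1: Exponents for hierarchies and networks, with $\beta=\gamma/(2-\gamma)$.

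In row $D$ we have $d(I)=2\min(|I|,D)$. Thus $\Delta(I)=|I|$ up to size $D$, and $\Delta(I)=D-\beta(|I|-D)$ thereafter. This gives $\tau=D$.

A decomposition of a set of size at least $t\ge2$ has a label of size between $t$ and $2t-2$. Taking $t=2,\dots,D$ gives the lower bounds on $\kappa$. In the last two rows they are attained by joining two pairs, or two triples, and then adding single fragments.

For deformable objects the gap is unbounded.

**Theorem 3:** *Every object satisfies $\tau\le\kappa\log_{3/2}k$. For each $k=4^j\ge16$ there are an object with affine maps $z_1,\dots,z_k$ and a value of $\gamma$, satisfying (A1)–(A3), such that*
$$\kappa=2,\qquad \tau\ge\log_2k-3 .$$

## 6 Arrangements

An *arrangement* is a set of at most $k$ pixels. We will show that an active gate can account for only a few of the arrangements present in an image, and that a correct detector must account for many.

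In this section $W$ has independent pixels of density $\bar p\in[(1-\lambda)p,\,p]$, and $P$ denotes its law.

### 6.1 Critical Arrangements

A *sunflower* is a family of distinct sets of equal size whose pairwise intersections all equal one set, the core. By the lemma of Erdős & Rado (1960), a family of sets of size $i$ which contains no sunflower of $r$ sets has at most $i!\,r^i$ members.

**Lemma 1:** *Let $g_1,\dots,g_N$ be nonnegative functions of the image, and let $1\le s\le 2m^k$ be an integer. Let $\mathcal Y_0$ be a set of images on each of which at most $s$ of these functions are nonzero. Then there are sets $\mathcal Y_0\supset\mathcal Y_1\supset\dots\supset\mathcal Y_N\supset\mathcal Y^*$, and numbers $a_n(A)\in[0,\infty]$ for all arrangements $A$, with the following properties. Call a nonempty $A$ $n$-critical if $a_n(A)>a_n(B)$ for every $B\subsetneq A$.*

*(a) If $A\subset W\in\mathcal Y_n$, then $g_n(W)\ge a_n(A)$.*

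*(b) If $g_n(W)\ge y$ whenever $A\subset W\in\mathcal Y_{n-1}$, then $a_n(A)\ge y$.*

*(c) $P(\mathcal Y_0\setminus\mathcal Y^*)\le2/m$.*

*(d) For every $n$, no image in $\mathcal Y^*$ contains a sunflower of $r$ $n$-critical arrangements. Here $r=O(\log m)$, with a constant depending only on $k$.*

The proof is in Appendix A. None of the bounds depends on $N$, which is why memory plays no role in the theorems.

We use two consequences for an image $W\in\mathcal Y^*$. First, if $W$ contains an $n$-critical arrangement $A$, then
$$g_n(W)\ge a_n(A)>a_n(\emptyset)\ge0 . \tag{4}$$
Second, for every arrangement $U$ and every $i\ge1$,
$$\#\{A\subset W:\ A\text{ is $n$-critical},\ |A\setminus U|=i\}\le2^kk!\,r^i . \tag{5}$$
To see (5), fix $A\cap U$ and apply the Erdős–Rado lemma to the sets $A\setminus U$.

### 6.2 Arrangements in the Background

**Lemma 2:** *Fix $\eta>0$. Suppose that $J\subset[k]$ has no rare subset and that $\Theta'\subset\Theta$ has measure at least $\eta$. With probability $1-o(1)$, uniformly in $\Theta'$, the image $W$ contains at least $c\,m^{\Delta(J)}$ distinct arrangements $S_J(\theta)$ with $\theta\in\Theta'$. The constant $c>0$ may depend on $\eta$.*

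This is a second moment calculation; see Appendix B.

### 6.3 Bottlenecks

A detector may discard some of the fragments it has matched. The next lemma shows that this does not lower the width.

Call $J\subset[k]$ *easy* if it is empty or is contained in a set having a decomposition of width less than $\kappa$. Call it *vine-easy* if it is empty or is contained in a set having a vine of width less than $\tau$.

**Lemma 3:**

*(a) Let $J\subset J_1\cup J_2$ with $J_1,J_2$ easy. Then $J$ has no rare subset, and either $J$ is easy or $\Delta(J)\ge\kappa$.*

*(b) Let $J\subset J_1\cup\{i\}$ with $J_1$ vine-easy. Then $J$ has no rare subset, and either $J$ is vine-easy or $\Delta(J)\ge\tau$.*

The proof is in Appendix C.

## 7 Lower Bounds

### 7.1 Witnesses

We first remove the clutter from the object images. Write the background as $W'\cup W$, where $W'$ and $W$ are independent, with densities $\lambda p$ and $\bar p=(1-\lambda)p/(1-\lambda p)$.

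Fix $\zeta>0$. Call $W'$ *good* if $F(W'\cup S(\theta))=1$ on a set of poses of measure at least $\zeta$. Then
$$\Pr(W'\text{ is not good})\le P_1(F=0)+\zeta .$$
Since $\zeta$ is arbitrary, (3) follows if we show, uniformly over good $W'$, that
$$\mathcal Y_0=\{W:\ F(W'\cup W)=0,\ C(W'\cup W)\le s\}$$
has probability $o(1)$. We may take $s$ to be a positive integer.

Fix a good $W'$. From now on, the value of a node on $W$ means its value on $W'\cup W$. Order the nodes of the network so that each follows its arguments, and apply Lemma 1 to the binary gates $g_1,\dots,g_N$ in this order. By (c), it suffices to prove that $P(\mathcal Y^*)=o(1)$.

Let $\theta$ be an accepted pose and $S=S(\theta)$. For a node $h$, let $n(h)$ be the number of binary gates up to and including $h$. We construct a *witness* $A_h\subset S$ such that
$$h(W)\ge h(S)\quad\text{whenever }A_h\subset W\in\mathcal Y_{n(h)}. \tag{6}$$

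- For an input $x_e$, take $\{e\}\cap S$.
- For a pooling gate, take the witness of an argument which attains the maximum on $S$.
- For a binary gate $g_n=\phi(h,h')$, monotonicity and (6) give $g_n(W)\ge g_n(S)$ whenever $A_h\cup A_{h'}\subset W\in\mathcal Y_{n-1}$. By (b), $a_n(A_h\cup A_{h'})\ge g_n(S)$. Take an inclusion-minimal $A\subset A_h\cup A_{h'}$ with $a_n(A)\ge g_n(S)$. It satisfies (6) by (a).

Thus the witness of $g_n$ lies in the union of the witnesses of its arguments, and is either empty or $n$-critical. Every subset of $S$ equals $S_J(\theta)$ for a unique $J$. We call it easy, or vine-easy, when $J$ is.

### 7.2 Networks

If $\kappa=1$, then (3) is immediate, because the cost includes the number of edges. Suppose $\kappa>1$, so that singletons are easy. For each accepted pose we choose a set $J$ in one of two ways.

*Case 1: All witnesses are easy.* Let $S_J(\theta)$ be the witness of the output. No image in $\mathcal Y^*$ contains it, since (6) would give $F=1$.

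*Case 2: Some witness is not easy.* The first such witness, $S_J(\theta)$, belongs to a binary gate $g_n$ whose arguments have easy witnesses. It is $n$-critical, and $\Delta(J)\ge\kappa$ by Lemma 3(a). In particular $|J|\le q$.

In both cases $J$ has no rare subset, again by Lemma 3(a). The case and the set $J$ are constant on some set $\Theta'$ of measure at least $\zeta2^{-k-1}$. We count the arrangements $S_J(\theta)$, $\theta\in\Theta'$, contained in an image $W\in\mathcal Y^*$.

In Case 1 there are none. In Case 2, by (4), each is critical for one of the at most $s$ gates which are nonzero on $W$. By (5) with $U=\emptyset$, their number is $O(sr^q)=o(m^\kappa)$.

In either case the count is less than $c\,m^{\Delta(J)}$ for large $R$. Lemma 2 gives $P(\mathcal Y^*)=o(1)$, which proves the lower bound in Theorem 1.

### 7.3 Hierarchies

Let $h_v$ be the indicator that $v$ is reached. We build a network with one binary gate, of value $h_v\varphi$, for each subformula $\varphi$ of each $f_v$.

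- If $\varphi$ is an elementary test, the gate multiplies $h_v$ by a pooling gate. At the root, where $h_v=1$, it copies the pooling gate, and $h_v$ is given the empty witness.
- If $\varphi=\phi(\varphi_1,\varphi_2)$, the gate is $\phi(h_v\varphi_1,h_v\varphi_2)$. This is correct because $\phi(0,0)=0$.

The gate $h_vf_v$ serves as $h_{v'}$ for each child $v'$ of $v$, and the output pools these gates over the leaves. At most $2C$ binary gates are nonzero. We may therefore use §7.1, with the cost of the hierarchy in the definition of $\mathcal Y_0$ and with $2s$ in Lemma 1.

Evaluate each formula recursively, starting with its larger subformula, as in register allocation (cf. Sethi & Ullman 1970). A *moment* of $v$ is the instant just after one of its gates is evaluated. The *stack* at that moment consists of $h_v$ and those gates of $v$ which have been evaluated but not yet used. It depends only on the moment, and not on the image. There are fewer than $2c_v$ moments of $v$. The stack has at most $2+\log_2c_v$ members, because a value waits only while a formula of at most half the size of its parent is evaluated.

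For an accepted pose, follow a chain of ones for $S$ through its successive moments. Let $U$ be the union of the witnesses on the stack, starting from $U=\emptyset$. *At each step $U$ gains at most one pixel.* Indeed, the gate of an elementary test has a witness contained in that of $h_v$ together with one pixel. The gate of an operation has a witness contained in those of its arguments. On passing to a child $v'$, the gate $h_{v'}$ is already on the stack.

*Case 1: $U$ is always vine-easy.* Let $S_J(\theta)$ be its final value. It contains the witness of $h_vf_v$ for a leaf $v$, so no image in $\mathcal Y^*$ contains it.

*Case 2: Otherwise.* Let $S_J(\theta)$ be the first value of $U$ which is not vine-easy. By Lemma 3(b), $\Delta(J)\ge\tau$.

In both cases $J$ has no rare subset. As before, fix the case and $J$ on a set $\Theta'$ of measure at least $\zeta2^{-k-1}$. Case 1 is settled by Lemma 2.

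In Case 2, suppose that $S_J(\theta)\subset W\in\mathcal Y^*$ and that $S_J(\theta)$ arose at a moment of $v$. It contains the witness of $h_v$, and $h_v(S)=1$, so $v$ is reached on $W$. Hence, given $W$, at most $2s$ moments are possible, and each has a stack of at most $H=2+\log_2s$ members.

For a fixed moment, $S_J(\theta)$ is a union of critical arrangements of gates on the stack. Build this union by adding such arrangements one at a time, each contributing at least one new pixel. By (5), a step which contributes $i$ pixels can be made in at most $H2^kk!\,r^i$ ways. There are at most $k$ steps and at most $k$ pixels in all, so there are $O(H^kr^k)$ unions.

Thus $W$ contains $O(s\log^{2k}m)=o(m^\tau)$ of the arrangements $S_J(\theta)$, $\theta\in\Theta'$. Lemma 2 gives $P(\mathcal Y^*)=o(1)$, which proves the lower bound in Theorem 2.

**Note:** The formula structure was needed only to bound the stack. Suppose each test is instead a fixed sequence of elementary tests and operations, each of unit cost, which may reuse values but stores at most $H$ at a time. The same count proves (3) for $s=o(m^\tau/(H\log m)^k)$.

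## 8 Matching Detectors

The three constructions are versions of familiar algorithms: joins along a union sequence (Li et al. 2017), (Rosenthal 2019), interpretation trees (Grimson 1990), and subdivision of pose space (Breuel 1992), (Fleuret & Geman 2001).

### 8.1 Merging Arrangements

Fix a decomposition of width $\kappa$ of a rare set $Y$. For each internal label $I$ and each placement of $I$, create a gate which multiplies the nodes for the restrictions of that placement to the two children. The output pools the gates for the placements of $Y$.

This network is invariant. A gate for $I$ is nonzero with probability $p^{|I|}$. By (1), the mean cost is $O(m^\kappa)$ and the false alarm rate is $O(m^{\Delta(Y)})=o(1)$. This completes Theorem 1.

### 8.2 One Fragment at a Time

Fix a vine $i_1,\dots,i_n$ of width $\tau$ for a rare set, with prefixes $I_0=\emptyset,I_1,\dots,I_n$. For $t<n$ and a placement $u$ of $I_t$, let $B(u)$ be the set of pixels $e$ such that $(u,e)$ is a placement of $I_{t+1}$.

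Halve $B(u)$ repeatedly to obtain a binary tree of subsets, of depth $O(\log R)$. Its node $B$ carries the test $X_B$, and represents the poses which place $I_t$ at $u$ and fragment $i_{t+1}$ in $B$. If $t+1<n$, attach the tree of $(u,e)$ below the leaf $\{e\}$. Starting from the empty placement, this defines an invariant hierarchy on nested partitions of $\Theta$.

The tree of $u$ is entered only if all the pixels of $u$ lie in $W$. It then costs at most $1+O(\log R)\,|B(u)\cap W|$. Summing over $u$ and using (1),
$$E_0C=O(\log R)\sum_{t=0}^nm^{\Delta(I_t)}=O(m^\tau\log m).$$
The false alarm rate is $O(m^{\Delta(I_n)})=o(1)$. This completes Theorem 2.

### 8.3 Dyadic Pose Cells

For position, scale and tilt, $d(I)=4$ whenever $|I|\ge2$. The conditions on $\gamma$ in the Corollary imply (A3). Pairs have $\Delta=2$ and all other sets have $\Delta<2$. Thus $\kappa=q=2$, and the lower bound follows from Theorem 1.

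For $0\le\ell\le L=\lceil\log_2R\rceil$, divide $\Theta$ dyadically into $16^\ell$ congruent boxes. Give the box $\Lambda$ the test $\prod_iX_{B_i}$, where $B_i$ is a smallest square of pixels containing $u_i(\Lambda)$. This hierarchy is invariant.

At level $\ell$ we have $|B_i|\le KR^24^{-\ell}$, and by (A1) the squares are disjoint once $\ell$ exceeds a constant. For large $R$, a test at level $\ell$ is therefore positive with probability at most $\min\{1,(Km4^{-\ell})^k\}$. A box is reached only if its parent is positive. Since $k\ge3$,
$$E_0C\le k+16k\sum_{\ell<L}16^\ell\min\{1,(Km4^{-\ell})^k\}=O(m^2).$$
The false alarm rate is at most $16^L(Km4^{-L})^k=O(R^{4-\gamma k})=o(1)$. This proves the Corollary.

## 9 A Deformable Object

We prove the second statement of Theorem 3; the first is proved in Appendix C. The object is made of parts within parts. Each part deforms freely subject to one constraint linking its two halves.

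### 9.1 Construction

Let $k=4^j\ge16$. A *block* is a dyadic subinterval of $[k]$ of length at least four. A block $Q$ contains $|Q|/2-1$ blocks, including itself.

Let $M$ be a matrix with $k$ columns and one row for each block. The row of $Q$ vanishes outside $Q$, and all the remaining entries of $M$ are algebraically independent real numbers. Choose distinct points $o_1,\dots,o_k\in(0,1)^2$ and put
$$z_i(y,y')=o_i+(y_i,y_i'),\qquad y,y'\in\ker M .$$
Let $\Theta$ be a box around the origin of $\ker M\times\ker M$, small enough that the sets $z_i(\Theta)$ are disjoint and lie in $(0,1)^2$. Finally, choose an irrational number $b$ with
$$2+6/k<b<2+8/k,$$
and set $\gamma=2-2/b$.

Let $\nu(I)$ be the dimension of the space of vectors in the row space of $M$ which are supported in $I$. The projection of $\ker M$ onto the coordinates in $I$ has dimension $|I|-\nu(I)$. Hence
$$d(I)=2(|I|-\nu(I)),\qquad\Delta(I)=|I|-b\,\nu(I).$$

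By algebraic independence, the rank of a submatrix of $M$ is the size of a largest matching among its nonzero entries. Apply the deficiency form of Hall's theorem to the columns outside $I$. It shows that the number of rows minus the rank of this submatrix equals
$$\max_{\mathcal X}\big(|\mathcal X|-|U\setminus I|\big), \tag{7}$$
where $\mathcal X$ ranges over families of blocks and $U$ is the union of $\mathcal X$.

If $\mathcal X$ has $\ell$ maximal members, then $|\mathcal X|\le|U|/2-\ell$. For $I=\emptyset$ the maximum (7) is therefore zero, so the rows of $M$ are independent. It follows that (7) equals $\nu(I)$ for every $I$. For a maximizing family we obtain
$$|I|-2\nu(I)\ \ge\ |I|-|U|+2\ell+2|U\setminus I|\ =\ 2\ell+|I\triangle U| . \tag{8}$$

If $\nu(I)>0$ then $\ell\ge1$, and so
$$|I|\ge2\nu(I)+2 . \tag{9}$$
In particular $\nu$ vanishes on singletons and pairs, and (A2) holds. Since $b$ is irrational, no nonempty set has $\Delta=0$. Also
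$$\Delta([k])=2-(b-2)(k/2-1)<-1+6/k<0,$$
so (A3) holds.

### 9.2 Bottom-up Detection

Every block has $\nu(Q)\ge|Q|/2-1$, and hence $\Delta(Q)\le2$. Pairs have $\Delta=2$. The dyadic decomposition of $[k]$ thus has width two. Every decomposition of a rare set has a pair among its labels, so $\kappa=2$.

**Note:** This bound does not rely on inactive gates being free. For each dyadic interval $Q$ of length at least two, list the tuples of edges, one from each region $u_i(\Theta)$ with $i\in Q$, which satisfy the equations of all blocks in $Q$ up to rounding error. These equations are independent, so the list has mean length $O(R^{|Q|+2}p^{|Q|})=O(m^2)$.

The equation of a block says that an affine function of its left half lies within $O(1)$ of an affine function of its right half. Its list is obtained from those of its halves by hashing these values to a unit grid. The candidates examined satisfy the same equations with a larger constant. Given the list of edges, with unit-cost arithmetic and hashing, the expected running time is $O(m^2)$.

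### 9.3 Every Vine Is Wide

If $I$ is rare, then $\nu(I)>0$, and (9) gives $0>\Delta(I)\ge2-(8/k)\nu(I)$. Hence $\nu(I)>k/4$ and $|I|>k/2$. Every vine for a rare set therefore has a prefix $I$ of size
$$|I|=(k-1)/3=1+4+\dots+4^{j-1}.$$

The binary expansion of this integer has $j$ separate runs of ones. Among nonnegative integers, adding or subtracting a power of two complements one interval of binary digits. It therefore changes the number of runs by at most one.

Take $U$ and $\ell$ as in (8) for this prefix. The integer $|U|$ is a sum of $\ell$ powers of two. We can pass from $|U|$ to $|I|$ in at most $(|I\triangle U|+1)/2$ steps of size one or two. Therefore
$$j\le\ell+\tfrac12(|I\triangle U|+1),$$
and (8) gives $|I|-2\nu(I)\ge2j-1$. Since $\nu(I)\le|I|/2\le k/6$,
$$\Delta(I)\ge2j-1-\frac8k\cdot\frac k6>\log_2k-3 .$$
Hence $\tau\ge\log_2k-3$.

## 10 Discussion

Within our model, the architecture of Fleuret and Geman is nearly the best monotone one for the poses they considered. Two fragments determine such a pose, and no monotone detector avoids examining roughly $m^2$ pairs. Other features, real-valued scores and shared computation save at most a factor of order $\log^2m$.

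With more degrees of freedom, a hierarchy is handicapped by keeping few intermediate results. It must search for one part again under each surviving hypothesis about the others. A network finds the instances of each part once and then joins the lists. Fleuret and Geman merge arrangements during *learning*. Theorems 1 and 3 show that merging is also essentially the best monotone method of *detection*, and that no choice of pose cells and formulas can always replace it.

The assumptions limit these conclusions. Edges in natural scenes are dependent, and our objects are finite constellations with $k$ fixed, so the results are not numerical predictions for faces. For detectors which are not invariant, the lower bounds measure misses in clutter thinner than the background. We have not treated $\lambda=1$.

Finally, monotonicity cannot simply be dropped from a bound which ignores memory. A procedure that branches on negative as well as positive answers can read the whole edge set by quadtree search, using $O(m\log R)$ elementary tests on average, and then consult a table. Whether negative tests lower the exponents for detectors of moderate size is left open.

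## Appendix A: Proof of Lemma 1

Put
$$\sigma=\sum_{|A|\le k}\bar p^{|A|}\le(1+m)^k,\qquad \epsilon=\frac1{m(s+1)\sigma},$$
$$r=k+\left\lceil2^k\ln\big(2^k(s+1)^2\sigma^3m^2\big)\right\rceil .$$
Then $r=O(\log m)$.

*Construction.* We maintain a set $\mathcal Y$ of surviving images, initially $\mathcal Y_0$. For $n=1,\dots,N$, run through all arrangements $A$ in order of decreasing size, ending with $\emptyset$. At step $(n,A)$ define
$$a_n(A)=\min\{y\ge0:\ P(W\in\mathcal Y,\ g_n(W)\le y\mid A\subset W)>\epsilon\},$$
with $\min\emptyset=\infty$. Then delete from $\mathcal Y$ every $W\supset A$ with $g_n(W)<a_n(A)$. Let $\mathcal Y_n$ be the surviving set after all the steps for $n$. Properties (a) and (b) are immediate.

*Deleted mass.* Step $(n,A)$ deletes probability at most $\epsilon\bar p^{|A|}$, and deletes nothing if $a_n(A)=0$.

Fix $A$. After $s+1$ steps with $a_n(A)>0$, any surviving image containing $A$ would make $s+1$ of the functions nonzero. No image in $\mathcal Y_0$ does so, and thus no image containing $A$ remains. Hence at most $s+1$ of the steps for $A$ delete anything, and
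$$P(\mathcal Y_0\setminus\mathcal Y_N)\le(s+1)\epsilon\sigma=1/m .$$

*A fixed core.* Fix $n$ and an arrangement $B$. Let $\mu_B(W)$ be the largest number of pairwise disjoint subsets of $W$ of the form $A\setminus B$, with $A\supsetneq B$ and $A$ $n$-critical. It depends only on pixels outside $B$. We claim that
$$P(\mu_B\ge t)\le\epsilon^{-1}(1-2^{-k})^t\qquad(t\ge1). \tag{10}$$

If $a_n(B)=\infty$, there is no such $A$ and (10) is trivial. Otherwise consider step $(n,B)$. Given $B\subset W$, with probability greater than $\epsilon$ the image has survived so far and satisfies $g_n(W)\le a_n(B)$. Such an image contains no $n$-critical $A\supsetneq B$, because $A$ was processed earlier and $a_n(A)>a_n(B)$. Since $\mu_B$ is independent of the event $B\subset W$, we get $P(\mu_B=0)>\epsilon$.

Now take independent copies $W_1,W_2$ of $W$. Given $W_1\cup W_2$, its pixels belong to $W_1$ independently with probability $1/(2-\bar p)\ge1/2$. If the union contains $t$ disjoint sets of the specified form, then $W_1$ contains none of them with conditional probability at most $(1-2^{-k})^t$. Therefore
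$$P(\mu_B=0)\,P(\mu_B\ge t)\le\Pr\big(\mu_B(W_1)=0,\ \mu_B(W_1\cup W_2)\ge t\big)\le(1-2^{-k})^t,$$
which proves (10).

*All cores.* Let $\mathcal D_n$ be the set of images containing a sunflower of $r$ $n$-critical arrangements. Fix an arrangement $A$. Conditioning on $A\subset W$ amounts to replacing $W$ by $W\cup A$.

Suppose that $W\cup A$ contains such a sunflower, with core $B$. Then $B\setminus A\subset W$. At most $k$ of the $r$ disjoint petals meet $A$, so also $\mu_B(W)\ge r-k$. These two events are independent. By (10),
$$P(\mathcal D_n\mid A\subset W)\le\sum_{|B|\le k}\bar p^{|B\setminus A|}\,\epsilon^{-1}e^{-(r-k)/2^k}\le2^k\sigma\epsilon^{-1}e^{-(r-k)/2^k}.$$

*All functions.* An image in $\mathcal Y_N\cap\mathcal D_n$ contains some $n$-critical arrangement $A$. If $A$ is contained in even one image of $\mathcal Y_N$, then it is $n$-critical for at most $s$ values of $n$, because by (a) each corresponding $g_n$ is nonzero on that image. Summing over these pairs $(A,n)$,
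$$P\Big(\mathcal Y_N\cap\bigcup_n\mathcal D_n\Big)\le s\sigma\cdot2^k\sigma\epsilon^{-1}e^{-(r-k)/2^k}\le1/m .$$
The set $\mathcal Y^*=\mathcal Y_N\setminus\bigcup_n\mathcal D_n$ satisfies (c) and (d).

## Appendix B: Proof of Lemma 2

The case $J=\emptyset$ is trivial. Otherwise let $A=S_J(\theta)$ with $\theta$ uniform in $\Theta'$, and let $A'$ be an independent copy. Both are independent of $W$.

For a fixed nonempty arrangement $B$, sum (1) over the ways of assigning its pixels to fragments in $J$. This gives
$$\Pr(B\subset A)\le K\sum_{I\subset J,\ |I|=|B|}R^{-d(I)}, \tag{11}$$
where $K$ now depends on $\eta$.

Let $Z=\bar p^{-|J|}\Pr(A\subset W\mid W)$. Then $EZ=1$, and by (11),
$$EZ^2=E\,\bar p^{-|A\cap A'|}\le1+E\sum_{\emptyset\ne B\subset A}\bar p^{-|B|}\Pr(B\subset A'\mid A)\le1+K\sum_{\emptyset\ne I\subset J}m^{-\Delta(I)}.$$
No subset of $J$ is rare, so by (A3) every $\Delta(I)$ in this sum is positive. Thus the variance of $Z$ tends to zero, and $Z\ge1/2$ with probability $1-o(1)$.

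By (11), each distinct arrangement contained in $W$ contributes at most $Km^{-\Delta(J)}$ to $Z$. When $Z\ge1/2$, there are therefore at least $m^{\Delta(J)}/(2K)$ of them.

## Appendix C: Widths

We use a submodularity argument of a kind familiar from graph searching (Bienstock & Seymour 1991). Given $\emptyset\ne J\subset Y$, let $X$ minimize $\Delta$ among the sets with $J\subset X\subset Y$. Then $\Delta(X)\le\Delta(J)$. For every $Z\subset Y$, inequality (2) gives
$$\Delta(Z\cap X)\le\Delta(Z)+\Delta(X)-\Delta(Z\cup X)\le\Delta(Z). \tag{12}$$

A decomposition of a subset of $Y$ can be *restricted* to $X$: intersect all labels with $X$, delete the empty ones, and contract nodes having a single child. A vine is restricted by deleting the elements outside $X$. By (12), restriction does not increase the width.

**Proof of Lemma 3:** For (a), choose $Y_1\supset J_1$ and $Y_2\supset J_2$, each empty or having a decomposition of width less than $\kappa$. Suppose that $J$ is nonempty and $\Delta(J)<\kappa$. Take $X$ as above with $Y=Y_1\cup Y_2$. Restrict both decompositions to $X$ and, if both remain nonempty, join them under a root labeled $X$. The result is a decomposition of $X$ of width less than $\kappa$, so $J$ is easy.

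If $J$ were rare, then $X$ would be rare, contradicting the definition of $\kappa$. The same argument applies to every subset of $J$.

For (b), choose $Y_1\supset J_1$, empty or having a vine of width less than $\tau$, and put $Y=Y_1\cup\{i\}$. Suppose that $J$ is nonempty and $\Delta(J)<\tau$. Restrict the vine to $X$, and append $i$ if $i\in X\setminus Y_1$. This is a vine for $X$ of width less than $\tau$, and we conclude as in (a).

**Proof that $\tau\le\kappa\log_{3/2}k$:** Choose a smallest rare set $Y$ having a decomposition of width $\kappa$, and fix this decomposition. No label $Z\ne Y$ has a rare subset. Otherwise, restricting the decomposition of $Z$ would produce a smaller rare set with a decomposition of width at most $\kappa$. By (2), it follows that
$$\Delta(I\cup Z)\le\Delta(I)+\kappa\quad\text{for every set $I$ and every label }Z\ne Y. \tag{13}$$

We claim the following. Let $Z$ be a label and $I$ a set with $n=|Z\setminus I|\ge1$. Then the elements of $Z\setminus I$ can be added to $I$, one at a time, so that every intermediate set strictly between $I$ and $I\cup Z$ has
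$$\Delta\le\Delta(I)+\kappa\log_{3/2}n .$$

For $n=1$ there is nothing to prove. For $n\ge2$, descend from $Z$, always moving to a child with the most elements outside $I$. Stop at the first label $Z'$ with $|Z'\setminus I|\le2n/3$. Then $|Z'\setminus I|>n/3$ and $Z'\ne Y$.

Apply the induction hypothesis to $(I,Z')$ and then to $(I\cup Z',Z)$. Each stage adds at most $2n/3$ elements, so its intermediate sets exceed its starting value of $\Delta$ by at most $\kappa(\log_{3/2}n-1)$. By (13), the second stage starts at a value of at most $\Delta(I)+\kappa$. This proves the claim.

Taking $I=\emptyset$ and $Z=Y$, and recalling that $\Delta(Y)<0$, we obtain a vine for $Y$ of width at most $\kappa\log_{3/2}k$.
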